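\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Rigidity of submodular sparsity-inducing norms \\ for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\Diag}{\mathop{\rm Diag}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\lova}{Lov\'asz }
\newcommand{\hN}{\widehat{N}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\begin{document}

\maketitle

\begin{abstract}
The \lova extension turns a nondecreasing submodular penalty on the support of a vector into a norm. For matrices, supports become subspaces and sorting becomes the singular value decomposition; the same formula then turns the rank into the trace norm. In this paper, we determine which other penalties it can handle. If the formula defines a norm, then the penalty is a function of the rank. On positive semidefinite matrices, Gleason's theorem leaves room for a linear term and nothing else. Our main result is a version of this rigidity which is approximate, free of the dimension, and valid for arbitrary matrix norms: if the formula is within a factor $K$ of a norm, then the penalty cannot favor one support over another of the same large rank by more than $\exp(O(K^2))$. Weighted trace norms show that this order is optimal. For grouped norms on $p$ variables, the best factor for a norm that depends on supports is of order $\log p$.
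\end{abstract}

\section{Introduction}

Sparse vectors and low-rank matrices are usually treated with parallel tools. The support of a vector corresponds to the column and row spaces of a matrix, and its sorted magnitudes to the singular values. The $\ell_1$-norm corresponds to the trace norm, which is the convex envelope of the rank on the unit ball of the operator norm~\cite{fazel}. For vectors, Bach~\cite{bach} showed that the cardinality may be replaced by any nondecreasing submodular function. The convex envelope is then given by the \lova extension, and it comes with a greedy algorithm, a combinatorial description of the proximal operator, and a decomposition property on which the statistical analysis rests (see also~\cite{monograph,obozinski}). The conclusion of~\cite{bach} suggests carrying these ideas over to matrix norms, for matrix factorization and multi-task learning. For low-rank models, the corresponding prior knowledge is a preference for some subspaces over others of the same dimension.

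The \lova formula does make sense for matrices. For self-adjoint operators it is known as a Choquet integral, and has been characterized by a form of additivity~\cite{cerreia}. Its convexity is well understood when orthogonal invariance is \emph{assumed}, in which case it gives combinations of Ky Fan norms~\cite{bhatia,nagisa}. Submodular functions on the lattice of subspaces also have a geodesically convex extension to a space of nonpositive curvature (see~\cite{hamada} and references therein), but this does not provide a convex function of a matrix. To our knowledge, ordinary convexity without invariance has not been characterized, exactly or approximately. We show that invariance is a \emph{consequence} of convexity. Our contributions are as follows:

\hspace*{.25cm} $-$ We show that each of the three tools above holds for a matrix norm if and only if the norm obeys the \lova formula (\mysec{def}).

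\hspace*{.25cm} $-$ We find all norms, and all convex functions of positive semidefinite matrices, which obey this formula, in dimensions three and above (\mysec{exact}).

\hspace*{.25cm} $-$ We prove a lower bound for all norms which obey the formula up to a factor $K$ (\mysec{approx}). In particular, if a submodular function is constant on singletons and favors one set by a factor $M$ over another of the same size, then \emph{every} matrix norm extending its norm has $K \geqslant c \sqrt{\log M}$.

\hspace*{.25cm} $-$ We show that this order is attained, and we study the examples of~\cite{bach} (\mysec{examples}).

\textbf{Notation.} \hspace*{.15cm}
We write $[p]=\{1,\dots,p\}$. A matrix $W \in \rb^{p \times m}$ has singular values $\sigma_1 \geqslant \cdots \geqslant \sigma_r$, where $r = \min\{p,m\}$, and we set $\sigma_{r+1}=0$. Its operator, Frobenius and trace norms are $\|W\|$, $\|W\|_F$ and $\|W\|_{\rm tr}$, and $\langle S,W\rangle = \tr S^\top W$. A \emph{partial isometry} is a matrix with all singular values in $\{0,1\}$. Two matrices are \emph{orthogonal to each other}, written $W \perp W'$, if $W^\top W'=0$ and $W W'^\top=0$. All projections are orthogonal projections. Finally, $\Diag(w)$ is the diagonal matrix with diagonal $w$, and $\diag(W)$ is the diagonal of $W$.

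\section{Review of submodular norms and spectral functions}
\label{sec:review}

Throughout, $F$ is a nondecreasing submodular function on the subsets of $[p]$, with $F(\varnothing)=0$ and positive values on singletons. The associated norm is~\cite{bach,lovasz}
\begin{equation}
\label{eq:omega}
\Omega(w) = \int_0^\infty F(\{ i, \ |w_i| > t\}) \, dt .
\end{equation}
We measure how much structure $F$ encodes through the ratios
$$
M_k(F) = \max_{|A|=|B|=k} \frac{F(A)}{F(B)}, \qquad M(F) = \max_{k \in [p]} M_k(F).
$$
Thus $M(F)=1$ exactly when $F$ is a function of the cardinality, and $M_1(F)=1$ when all variables have the same individual cost.

\textbf{Spectral functions.} \hspace*{.15cm}
The sum of the $k$ largest eigenvalues of a symmetric matrix is convex. The Ky Fan norm $\sigma_1+\cdots+\sigma_k$ is the maximum of $\langle W,T\rangle$ over partial isometries $T$ of rank $k$ (see, e.g.,~\cite{bhatia}). We also use a signed variant~\cite{miranda}: if $W \in \rb^{p\times p}$ and $a_1 \geqslant \cdots \geqslant a_{p-1} \geqslant |\beta|$, then
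\begin{equation}
\label{eq:signed}
\max_{R,R' \in SO(p)} \langle R \Diag(a_1,\dots,a_{p-1},\beta) R', W \rangle = \sum_{k<p} a_k \sigma_k + \beta \sigma_p \sign(\det W).
\end{equation}

\textbf{Gleason's theorem.} \hspace*{.15cm}
Let $p \geqslant 3$, and let $\phi$ be a nonnegative function on the unit sphere of $\rb^p$ which has the same sum over all orthonormal bases. Then $\phi(u) = u^\top Q u$ for some symmetric matrix $Q$~\cite{gleason}. By adding a constant, this extends to bounded functions.

\section{Definition and properties of the matrix extension}
\label{sec:def}

Given a singular value decomposition $W = \sum_{i} \sigma_i u_i v_i^\top$, let $T_k = \sum_{i \leqslant k} u_i v_i^\top$. For $t \geqslant 0$, the role of a level set is played by the partial isometry $W_{>t} = \sum_{\sigma_i > t} u_i v_i^\top$. It does not depend on the choice of decomposition, and $W = \int_0^\infty W_{>t}\, dt$. For any real function $G$ on partial isometries with $G(0)=0$, the counterpart of \eq{omega} is
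\begin{equation}
\label{eq:ext}
\hG(W) = \int_0^\infty G(W_{>t}) \, dt = \sum_{k=1}^r \sigma_k \, [ G(T_k) - G(T_{k-1}) ] .
\end{equation}
For example, $G = \rank$ gives the trace norm.

\textbf{Penalties on supports.} \hspace*{.15cm}
The \emph{support} of a matrix is the pair formed by its column and row spaces. We call a function \emph{support-based} if its value at a partial isometry depends only on the support. Assume that $G$ is support-based and nondecreasing for the inclusion of supports. On the ball $\{\|W\| \leqslant 1\}$, $\hG$ lies below the penalty $W \mapsto G(W_{>0})$, and by Jensen's inequality it lies above every convex minorant of this penalty. Hence $\hG$ is the convex envelope, as in~\cite[Proposition 1]{bach}, if and only if it is convex.

\textbf{Defect.} \hspace*{.15cm}
Any norm $N$ on $\rb^{p\times m}$ may be restricted to partial isometries and then extended through \eq{ext}. The triangle inequality gives $\hN \geqslant N$, and we define the \emph{defect} of $N$ as
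$$
K(N) = \sup_{W \neq 0} \ \hN(W) / N(W) \ \in [1,\infty).
$$
If $N \leqslant \hG \leqslant K N$ for some function $G$, then $N \leqslant G$ on partial isometries, so that $\hN \leqslant \hG$ and $K(N) \leqslant K$. Lower bounds on the defect thus apply to every choice of $G$.

The next proposition shows that \eq{ext} is forced by the matrix form of any one of the main tools of~\cite{bach}, namely the greedy algorithm, Proposition~3 and Proposition~4(ii) there (see proof in the appendix).

\begin{proposition}[Equivalent properties]
\label{prop:equiv}
For a norm $N$ on $\rb^{p\times m}$ with dual norm $N^\ast$, the following are equivalent:

(i) $K(N)=1$.

(ii) For all orthonormal families $(u_i)_{i \leqslant r}$ and $(v_i)_{i \leqslant r}$, there is $S$ with $N^\ast(S) \leqslant 1$ and $\langle S,T_k\rangle = N(T_k)$ for all $k$.

(iii) For all $Y$ and $t>0$, if $W$ minimizes $\frac12 \|W-Y\|_F^2 + N(W)$, then $W_{>t}$ minimizes $N(T) - \langle Y,T\rangle + t \rank T$ over partial isometries $T$.

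(iv) When $W \perp W'$ and the nonzero singular values of $W$ are at least $\|W'\|$, the difference $N(W+W') - N(W)$ depends only on $W_{>0}$ and $W'$.
\end{proposition}

\textbf{Lifts.} \hspace*{.15cm}
A \emph{lift} of $F$ is any norm $N$ on $\rb^{p\times p}$ such that $N(\Diag(w)) = \Omega(w)$ for all $w \in \rb^p$. Nothing is required away from diagonal matrices. We denote by $K(F)$ the infimum of the defects of all lifts of $F$.

\section{Exact extensions}
\label{sec:exact}

\subsection{Positive semidefinite matrices}

If $W \succcurlyeq 0$, then each $W_{>t}$ is a projection, and \eq{ext} only involves the values of $G$ on subspaces. For set-functions, convexity of the extension is equivalent to submodularity~\cite{lovasz}, which defines a cone of dimension $2^p-1$. For subspaces, only $O(p^2)$ parameters remain (see proof in the appendix).

\begin{proposition}[Convex extensions]
\label{prop:psd}
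Let $p \geqslant 3$, and let $G$ be any real function on the projections of $\rb^p$ with $G(0)=0$. Then $\hG$ is convex on the positive semidefinite cone if and only if
$$ G(P) = \tr (QP) + h(\rank P) $$
for a symmetric matrix $Q$ and a concave function $h$ on $\{0,\dots,p\}$ with $h(0)=0$.
\end{proposition}

A set-function, seen as a function of coordinate subspaces, thus extends to such a $G$ only if it is the sum of a modular function and a function of the cardinality. No monotonicity is assumed, so that this covers graph cuts as well: the only total variation with a convex extension of this kind is that of the complete graph with equal weights. The result fails for $p=2$, where any norm of $W - \frac12 (\tr W) I$ is of the form $\hG$.

\subsection{Norms on rectangular matrices}

For norms, the linear term disappears as well (see proof in the appendix).

\begin{proposition}[Norms with unit defect]
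\label{prop:norms}
Let $p,m \geqslant 3$. The norms on $\rb^{p\times m}$ with $K(N)=1$ are exactly the functions
$$ N(W) = \sum_{k=1}^r a_k \sigma_k + b \, \sigma_r \sign(\det W), $$
where $a_1>0$, $a_1 \geqslant \cdots \geqslant a_{r-1} \geqslant a_r + |b|$, $a_r \geqslant 0$, and the last term is absent ($b=0$) unless $p=m$ is even.
\end{proposition}

All invertible matrices have the same support, so that $b=0$ for support-based norms. Consequently, if $G$ is support-based and $\hG$ is a norm, then $G$ is a function of the rank. Moreover, $F$ has a lift with unit defect if and only if it is a function of the cardinality.

\section{Approximate extensions}
\label{sec:approx}

The results of \mysec{exact} rely on exact identities. They leave open the possibility that all submodular functions extend to matrices with the loss of a constant factor. Our main result rules this out. For a norm $N$, let
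$$ H(k) = \max \{ N(X), \ \|X\| \leqslant 1, \ \rank X \leqslant k \} $$
be the highest price that $N$ charges at rank $k$.

\begin{proposition}[Dimension-free rigidity]
\label{prop:main}
There is a universal constant $C$ with the following property. Let $N$ be any norm on $\rb^{p\times m}$ with $K(N) \leqslant K$, and let $k \geqslant \exp(C \log^2 (2K))$. Then, for all orthonormal families $u_1,\dots,u_k \in \rb^p$ and $v_1,\dots,v_k \in \rb^m$,
$$
\max_{B \subset [k]} \ N \Big( \sum_{i \in B} u_i v_i^\top \Big) \ \geqslant \ e^{-CK^2} H(k).
$$
\end{proposition}

The proof, given in the appendix, uses the cheap directions to probe the expensive ones. Suppose that all the sums above are cheap. We give $L$ of them the singular values $2,4,\dots,2^L$, and rotate them slightly towards one expensive column space. \eq{ext} charges each of the $L$ scales separately. However, the $L$ perturbations share their column space, so that their sum has small rank and an operator norm which grows only like $\sqrt{L}$. Iterating this comparison leads to a contradiction once $L$ exceeds a multiple of $K^2$. Geometrically spaced spectra and infinitesimal rotations are classical tools for showing that functions of operators are not Lipschitz-continuous (see, e.g.,~\cite{davies}).

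The maximum over $B$ may be dropped whenever the penalty increases with the support, which leads to the following statements (see proof in the appendix).

\begin{proposition}[Cost of structure]
\label{prop:cost}
With $C$ as above:

(i) For every $F$, $\ \displaystyle \Big( \frac1C \log \frac{M(F)}{M_1(F)} \Big)^{1/2} \leqslant K(F) \leqslant 2 M(F)$.

(ii) Let $N$ be a support-based norm with defect $K$, whose values on partial isometries of rank one are within a factor $\mu$ of each other. Then, for all $W$,
$$ N(W) \leqslant \sum_{k=1}^r (\sigma_k - \sigma_{k+1}) H(k) \leqslant \mu K e^{CK^2} N(W). $$
\end{proposition}

Consider a family of submodular functions which are constant on singletons. By (i), it has lifts with bounded defect \emph{if and only if} its members are within a bounded factor of functions of the cardinality. By (ii), a support-based norm with bounded $K$ and $\mu$ is equivalent to a function of the singular values, uniformly in $p$ and $m$.

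\section{Examples}
\label{sec:examples}

\subsection{Weighted trace norms}

Given an invertible matrix $\Gamma \in \rb^{p \times p}$, consider the weighted trace norm $\|\Gamma W\|_{\rm tr}$ (see, e.g.,~\cite{srebro}). It is support-based. On the coordinate projections of any orthonormal basis, it is one of the spectral submodular functions of~\cite[Section 4.2]{bach}. Yet for $p,m\geqslant 3$, Proposition~\ref{prop:norms} shows that it has unit defect only when $\Gamma^\top \Gamma$ is a multiple of the identity. Submodularity in every basis is therefore not sufficient. The defect nevertheless grows slowly (see proof in the appendix).

\begin{proposition}[Optimality of the exponent]
\label{prop:weighted}
If $\Gamma$ has condition number at most $2^L$, for an integer $L \geqslant 1$, then the norm $W \mapsto \|\Gamma W\|_{\rm tr}$ has defect at most $12 \sqrt{L}$.
\end{proposition}

Take $p=m$ even and $\Gamma = \Diag(\gamma)$, with half of the weights equal to $1$ and half equal to $2^{-L}$. With $K = 12\sqrt{L}$, at every rank $k \leqslant p/2$ some support is cheaper than $H(k)$ by a factor $2^{K^2/144}$. The exponent $CK^2$ in Proposition~\ref{prop:main} is thus optimal, up to the value of $C$.

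The same holds for the lower bound in Proposition~\ref{prop:cost}(i). Indeed, $\|W\| + \|\Gamma W\|_{\rm tr}$ is a lift of $F(A) = 1_{\{A \neq \varnothing\}} + \sum_{i \in A} \gamma_i$ with defect at most $12 \sqrt{L}$, while $M_1(F) \leqslant 2$, and $M(F) \geqslant 2^{L-1}$ as soon as $p \geqslant 2^{L+1}$.

\subsection{Norms defined with groups}

Let $p=g^2$, partition $[p]$ into $g$ groups of size $g$, and let $F(A)$ be the number of groups that meet $A$, so that $\Omega$ is the $\ell_1/\ell_\infty$-norm. Here $M_1(F)=1$ and $M(F) = g$, and every lift has a defect of order at least $\sqrt{\log p}$.

For support-based lifts we can find the exact order. The argument also applies to \emph{semidefinite lifts}. These are the convex and positively homogeneous functions $N$ on the positive semidefinite cone, nondecreasing for $\preccurlyeq$, such that $N(\Diag(w)) = \Omega(w)$ for $w \in \rb_+^p$. Their defect is the supremum of $\hN/N$ over the cone.

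\begin{proposition}[Grouped norms]
\label{prop:groups}
The following hold for support-based lifts, and also for semidefinite lifts:

(i) Every $F$ equal to $1$ on singletons has such a lift with defect at most $1+\log p$.

(ii) For $g \geqslant 16$ groups of size $g$, every such lift has defect at least $\frac{1}{24} \lfloor \frac14 \log_2 p \rfloor$.
\end{proposition}

The construction in (i) works for any sign-invariant norm that lies between the $\ell_\infty$-norm and the $\ell_1$-norm (see proof in the appendix). In the worst case, submodularity therefore improves the defect of these lifts by at most a constant factor.

\subsection{Other examples}

\textbf{Sequences and spectral functions.} \hspace*{.15cm}
The two functions of~\cite[Section 4.1]{bach} that favor contiguous patterns are $p-2+{\rm range}(A)$, and $|A|$ plus the number of intervals of $A$. Both have $M(F) \leqslant 2$. For $p \geqslant 3$ they have no lift with unit defect, but $K(F) \leqslant 4$. Now consider $F(A) = \tr (X_A^\top X_A)^{1/2}$, for a design $X$ made of $g$ orthonormal columns, each repeated $g$ times. Then $M_1(F)=1$ and $M(F) \geqslant \sqrt{g}$, so that $K(F)$ is of order at least $\sqrt{\log p}$.

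\textbf{Small ranks.} \hspace*{.15cm}
Some lower bound on $k$ is needed in Proposition~\ref{prop:main}. For $\delta \in (0,1)$, let $N(W) = \| \Diag(\delta,1,\dots,1) W\|$. Then $\hN(W) \leqslant \sigma_1 N(T_1) + \sigma_2 \leqslant 2N(W)$, although a partial isometry of rank one may cost $\delta$ or $1$.

\textbf{Isolated cheap matrices.} \hspace*{.15cm}
The maximum over $B$ is needed as well. For $p=m$, let $N(W) = \min_{s \in \rb} \{ \|W - sI\| + \delta |s| \}$, so that $N(I) \leqslant \delta$. We have $N(W) \leqslant \|W\|$ and $\sigma_1 - \sigma_p \leqslant 2N(W)$, hence $\hN(W) \leqslant \sigma_p N(T_p) + \sigma_1 - \sigma_p \leqslant N(W) + 2(\sigma_1-\sigma_p) \leqslant 5 N(W)$.

\section{Conclusions}

We have shown that the correspondence between submodular functions and norms carries over to low-rank matrices only for functions of the rank, and that a preference of strength $M$ between supports of the same large rank costs a factor of order at least $\sqrt{\log M}$, which is attained. Structured matrix norms remain available, for instance by applying $\Omega$ to the norms of the rows, but they cannot have the properties in Proposition~\ref{prop:equiv}. Two quantitative questions are left open. First, for lifts of the $\ell_1/\ell_\infty$-norm which are not support-based, we only know that the best defect lies between the orders $\sqrt{\log p}$ and $\log p$. Second, the threshold on $k$ in Proposition~\ref{prop:main} is quasi-polynomial in $K$, with large constants, and we do not know its optimal order.

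\appendix

\section{Properties of the matrix extension}

Recall that $S$ is a subgradient of a norm $N$ at $W$ if and only if $N^\ast(S) \leqslant 1$ and $\langle S,W\rangle = N(W)$.

\subsection{Proof of Proposition~\ref{prop:equiv}}

Assume (i), and let $S$ be a subgradient at $W$. The right-continuous step function $t \mapsto N(W_{>t}) - \langle S,W_{>t}\rangle$ is nonnegative and has integral $\hN(W) - N(W) = 0$. Therefore
\begin{equation}
\label{eq:tight}
\langle S,W_{>t}\rangle = N(W_{>t}) \quad \mbox{for all } t \geqslant 0.
\end{equation}
Taking $W = \sum_k T_k$ gives (ii). For (iii), $S = Y-W$ is a subgradient at $W$, and the function to be minimized is
$$[N(T) - \langle S,T\rangle] + [t \rank T - \langle W,T\rangle].$$
Both brackets are minimized at $W_{>t}$: the first by \eq{tight}, the second by the variational form of the Ky Fan norms. For (iv), \eq{ext} gives
$$ N(W+W') - N(W) = \int_0^{\|W'\|} [ N(W_{>0} + W'_{>t}) - N(W_{>0}) ] \, dt .$$

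Conversely, (ii) gives $N(W) \geqslant \langle S,W\rangle = \sum_k (\sigma_k - \sigma_{k+1}) N(T_k) = \hN(W)$.

Assume (iii), and let $S$ be a subgradient at $W$. For $Y = S + \varepsilon W$ with $\varepsilon>0$, the proximal problem is solved by $\varepsilon W$. We apply (iii) at level $\varepsilon t$, compare with $T=0$ and let $\varepsilon \to 0$. This gives $N(W_{>t}) \leqslant \langle S,W_{>t}\rangle$, and (i) follows by integration.

Finally, assume (iv). When $\sigma_k>0$, adding $\sigma_k u_k v_k^\top$ has the same effect on the norm of $\sum_{i<k} \sigma_i u_i v_i^\top$ as on the norm of $\sigma_k T_{k-1}$, namely $\sigma_k [N(T_k) - N(T_{k-1})]$. Summing over $k$ gives $N(W) = \hN(W)$.

\section{Exact extensions}

We use two elementary facts about a finite convex function $f$ on a Euclidean space.

(a) If $f$ is affine on a segment, then any subgradient at the midpoint is a subgradient at both endpoints. Indeed, the corresponding affine minorant agrees with $f$ on the whole segment.

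(b) If $T(\cdot)$ is a smooth curve, $f \circ T$ is differentiable at $s$, and $S$ is a subgradient at $T(s)$, then $(f\circ T)'(s) = \langle S,T'(s)\rangle$. Indeed, $f \circ T - \langle S,T\rangle$ has a minimum at $s$.

\begin{lemma}[Constant increments]
\label{lem:incr}
Let $f$ be a finite convex function, $E$ a fixed element and $T(\cdot)$ a smooth curve. If $f$ is affine on each segment $[T(s),T(s)+E]$, then $f(T(s)+E) - f(T(s))$ does not depend on $s$.
\end{lemma}
\begin{proof}
The functions $f(T(s))$ and $f(T(s)+E)$ are locally Lipschitz in $s$. By (a) and (b), their derivatives agree wherever both exist, hence almost everywhere.
\end{proof}

By \eq{ext}, $\hG$ is affine on $[T,T+E]$ for all partial isometries $T \perp E$.

\subsection{Proof of Proposition~\ref{prop:psd}}

Assume that $\hG$ is convex. For $W \succcurlyeq 0$ and $s \geqslant 0$, we have $\hG(W+sI) = \hG(W) + sG(I)$. Thus $f(W) = \hG(W+sI) - sG(I)$, for any large enough $s$, defines a finite convex extension of $\hG$ to all symmetric matrices. In particular, $G$ is bounded.

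Fix a unit vector $u$ and $k \in [p]$. Any two projections $P$ of rank $k-1$ with $Pu=0$ are joined by a smooth curve of such projections. By Lemma~\ref{lem:incr},
$$ \phi_k(u) = G(P + uu^\top) - G(P) $$
does not depend on $P$.

Let $k<p$, let $u$ and $v$ be orthonormal, and choose $P$ of rank $k-1$ with $Pu=Pv=0$. Adding $uu^\top$ and $vv^\top$ to $P$ in the two possible orders gives
\begin{equation}
\label{eq:swap}
\phi_k(u) + \phi_{k+1}(v) = \phi_k(v) + \phi_{k+1}(u).
\end{equation}
Hence $\phi_{k+1} - \phi_k$ takes equal values at orthogonal vectors. Since $p \geqslant 3$, any two unit vectors are orthogonal to a third one, so that this function is constant. We may thus write $\phi_k = \phi_1 + a_k$ with $a_k \in \rb$.

For every orthonormal basis, $\sum_k \phi_1(u_k) = G(I) - \sum_k a_k$. By Gleason's theorem, $\phi_1(u) = u^\top Q u$, and $G$ has the announced form with $h(k) = a_1 + \cdots + a_k$. With $P,u,v$ as above, convexity at the midpoint of $P+uu^\top$ and $P+vv^\top$ gives $h(k-1)+h(k+1) \leqslant 2h(k)$.

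Conversely, if $h$ is concave with increments $a_k$, then $\hG(W) = \tr (QW) + \sum_k a_k \sigma_k$ is a linear function plus a nonnegative combination of sums of largest eigenvalues, and is therefore convex.

\subsection{Proof of Proposition~\ref{prop:norms}}

Assume that $N = \hN$. In this proof, $E$ and $E'$ are partial isometries of rank one.

\textbf{Increments.} \hspace*{.15cm}
The partial isometries $T \perp E$ of rank $k-1$ form a single orbit of $SO(p-1) \times SO(m-1)$, unless $k=p=m$. In that case they form two orbits, according to $\det(T+E) = \pm 1$. By Lemma~\ref{lem:incr}, $N(T+E) - N(T)$ is a function $\phi_k(E)$, or one of two functions $\phi_p^\pm(E)$ in the exceptional case.

\eq{swap} holds with $E \perp E'$ in place of $u$ and $v$, by the same argument. When $k+1=p=m$, it holds for each of $\phi_p^+$ and $\phi_p^-$, because $T$ then has rank $p-2 \geqslant 1$ and may be chosen to give either sign to $\det(T+E+E')$. Since $p,m \geqslant 3$, any two partial isometries of rank one are orthogonal to a third one. Hence all these functions differ from $\phi_1(E) = N(E)$ by constants.

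\textbf{Rank two.} \hspace*{.15cm}
Since $r \geqslant 3$, it follows that $N(E+E') - N(E) - N(E')$ is the same for all $E \perp E'$. As $N$ is even, $N(E+E') = N(E-E')$. Let $T$ be a partial isometry of rank two and $z$ a unit vector in its column space. Taking $E' = zz^\top T$ and $E = T-E'$ gives $N((I-2zz^\top)T) = N(T)$. A plane rotation is a product of two reflections, so that $N(RT) = N(T)$ for all rotations $R$ of the column space of $T$.

\textbf{Rank one.} \hspace*{.15cm}
The function $\psi(u,v) = N(uv^\top)$ is Lipschitz on the product of the two unit spheres, hence differentiable almost everywhere. Let $(u,v)$ be a point of differentiability, let $u'$ and $v'$ be unit vectors orthogonal to $u$ and $v$ respectively, and let $\varepsilon = \pm 1$. By (a), there is a common subgradient $S$ at $uv^\top$ and at $T = uv^\top + \varepsilon u'v'^\top$. Applying (b) to the rotations of $T$ gives $\langle S, u'v^\top - \varepsilon u v'^\top\rangle = 0$. Applying (b) at $uv^\top$ turns this into
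$$ \partial_u \psi(u,v)[u'] = \varepsilon \, \partial_v \psi(u,v)[v'] .$$
This holds for both signs $\varepsilon$, so that both derivatives vanish. Thus $\psi$ is constant.

All the functions $\phi_k$ are therefore constants $a_k$, with $\phi_p^\pm = a_p \pm b$ when $p=m$, and \eq{ext} gives the announced form. If $p=m$ is odd, then $N(I) = N(-I)$ forces $b=0$.

\textbf{Conditions on the coefficients.} \hspace*{.15cm}
We have $a_1 = N(E) > 0$. For mutually orthogonal partial isometries $T,E,E'$, the triangle inequality gives
\begin{align*}
N(T+E) + N(T+E') & \geqslant N(2T+E+E') = N(T) + N(T+E+E'), \\
N(T+E) + N(T-E) & \geqslant 2N(T).
\end{align*}
The first line yields $a_1 \geqslant \cdots \geqslant a_{r-1} \geqslant a_r+|b|$, and the second yields $a_r \geqslant 0$.

Conversely, assume these conditions. If $b=0$, then $N$ is a nonnegative combination of Ky Fan norms. Otherwise it is the maximum of the convex functions in \eq{signed} for $\beta = b \pm a_p$. In both cases $N$ is convex, even, positively homogeneous and at least $a_1 \sigma_1$. It is thus a norm, and $N = \hN$ by \eq{ext}.

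\section{Approximate extensions}

In this section, $N$ is a norm with $K(N) \leqslant K$. We first prove three lemmas.

\begin{lemma}[Separation of scales]
\label{lem:scales}
If $Z_1,\dots,Z_L$ are mutually orthogonal partial isometries, then
$\sum_{j=1}^L 2^j N(Z_j) \leqslant 3K \, N \big( \sum_{j=1}^L 2^j Z_j \big)$.
\end{lemma}
\begin{proof}
Let $W = \sum_j 2^j Z_j$ and $Y_j = Z_j + \cdots + Z_L$, with $Y_{L+1}=0$. We have $W_{>t} = Y_j$ for $2^{j-1} \leqslant t < 2^j$, and $N(Z_j) \leqslant N(Y_j) + N(Y_{j+1})$. Hence $\sum_j 2^j N(Z_j) \leqslant 3 \sum_j 2^{j-1} N(Y_j) \leqslant 3 \hN(W) \leqslant 3K N(W)$.
\end{proof}

\begin{lemma}[Additivity next to cheap directions]
\label{lem:tilt}
Let $Z_1,\dots,Z_L$ be mutually orthogonal partial isometries of rank at most $k$, with $N(Z_j) \leqslant \eta H(k)$ for some $\eta>0$. Let $X_1,\dots,X_L$ satisfy $\|X_j\| \leqslant 1$, $X_j Z_j^\top Z_j = X_j$, and $Z_i^\top X_j = 0$ for all $i,j$. Then
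$$ \sum_{j=1}^L N(X_j) \leqslant 3K \, N \Big( \sum_{j=1}^L X_j \Big) + 24 K \, 2^L \sqrt{\eta} \, H(k). $$
\end{lemma}
\begin{proof}
The matrix $\Xi = \sum_j 2^{-j} (X_j Z_j^\top - Z_j X_j^\top)$ is antisymmetric, with $\|\Xi\| \leqslant 2$ and $\Xi Z_j = 2^{-j} X_j$. Let $R = \exp(\sqrt{\eta}\, \Xi)$, which is a rotation. From $|e^{ix} - 1 - ix| \leqslant x^2/2$ for real $x$, we get $\|R - I - \sqrt{\eta}\, \Xi\| \leqslant 2\eta$. Thus
$$ 2^j R Z_j = \sqrt{\eta}\, X_j + 2^j \Delta_j, \qquad \mbox{where } \Delta_j = Z_j + (R - I - \sqrt{\eta}\, \Xi) Z_j .$$
The second term of $\Delta_j$ has rank at most $k$, so that $N(\Delta_j) \leqslant 3 \eta H(k)$. The matrices $RZ_j$ are mutually orthogonal partial isometries. Lemma~\ref{lem:scales} and the triangle inequality give
$$ \sqrt{\eta} \sum_j N(X_j) \leqslant 3K \sqrt{\eta} \, N \Big( \sum_j X_j \Big) + (1+3K) \sum_j 2^j N(\Delta_j). $$
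The last term is at most $4K \cdot 2^{L+1} \cdot 3 \eta H(k)$, and we divide by $\sqrt{\eta}$.
\end{proof}

\begin{lemma}[Fourth corner]
\label{lem:corner}
Let $U \in \rb^{p \times \ell}$ and $V \in \rb^{m \times \ell}$ have orthonormal columns. Let $x \in \rb^{p \times \ell}$ and $y \in \rb^{m \times \ell}$ satisfy $\|x\| \leqslant 1$, $\|y\| \leqslant 1$, $U^\top x = 0$ and $V^\top y=0$. Then
$$ N(xy^\top) \leqslant 12 K \, [ N(UV^\top) + N(xV^\top) + N(Uy^\top) ]. $$
\end{lemma}
\begin{proof}
For any $W$, we have $WW^\top W = \int_0^{\|W\|} 3t^2 \, W_{>t} \, dt$, hence $N(WW^\top W) \leqslant 3 K \|W\|^2 N(W)$. For signs $\alpha,\beta \in \{-1,1\}$, let $W = UV^\top + \alpha x V^\top + \beta U y^\top$. Since $xV^\top \perp Uy^\top$, we have $\|W\| \leqslant 2$. Moreover,
\begin{align*}
WW^\top W = {} & U (I + x^\top x + y^\top y) V^\top + \alpha \, x (I + x^\top x) V^\top \\
& + \beta \, U (I + y^\top y) y^\top + \alpha\beta \, xy^\top .
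\end{align*}
Thus $xy^\top$ is the average of $\alpha \beta \, WW^\top W$ over the four choices of signs, and the result follows from the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Let
$$ L = \lceil 36 K^2 \rceil, \qquad d = \lceil \log_2 (192 K) \rceil, \qquad n = L^d, $$
and define $\eta \in (0,1]$ by $\eta H(k) = \max_{B \subset [k]} N( \sum_{i \in B} u_i v_i^\top)$. We prove that
\begin{equation}
\label{eq:explicit}
k \geqslant 4n \quad \Longrightarrow \quad \eta \geqslant (4n)^{-4} \, 4^{-L}.
\end{equation}
This implies the proposition, since $\log (4n) = O(\log^2(2K))$ and $\log(2K) \leqslant K$.

Let $\ell = \lfloor k/(4n) \rfloor \geqslant 1$. Then $k \leqslant 8n\ell$, and splitting a singular value decomposition into $8n$ parts gives
\begin{equation}
\label{eq:sub}
H(k) \leqslant 8n H(\ell).
\end{equation}

\textbf{An expensive matrix orthogonal to many cheap ones.} \hspace*{.15cm}
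Choose $x_0 \in \rb^{p\times \ell}$ and $y_0 \in \rb^{m \times \ell}$, with operator norms at most one, such that $N(x_0 y_0^\top) = H(\ell)$. Choose four disjoint sets $I_{ab} \subset [k]$ of size $n\ell$, indexed by $a,b \in \{1,2\}$. Let $P_1$ be the projection on the span of $\{u_i, \ i \in I_{21} \cup I_{22}\}$ and $Q_1$ the projection on the span of $\{v_i, \ i \in I_{12} \cup I_{22}\}$. Set $P_2 = I - P_1$ and $Q_2 = I - Q_1$. Then $P_a u_i = 0$ and $Q_b v_i = 0$ for all $i \in I_{ab}$.

Since $x_0y_0^\top = \sum_{a,b} P_a x_0 y_0^\top Q_b$, there is a pair $(a,b)$ for which $x = P_a x_0$ and $y = Q_b y_0$ satisfy $N(xy^\top) \geqslant H(\ell)/4$. Split this set $I_{ab}$ into $n$ blocks of size $\ell$. Let $U_j$ and $V_j$ be the matrices whose columns are the vectors $u_i$ and $v_i$ of block $j$. Lemma~\ref{lem:corner} gives, for all $j \in [n]$,
$$ N(xV_j^\top) + N(U_j y^\top) \geqslant \frac{H(\ell)}{48K} - \eta H(k). $$
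Transposition exchanges the roles of the two terms, and preserves both the defect and $H$. We may thus assume that
\begin{equation}
\label{eq:lower}
\sum_{j=1}^n N(xV_j^\top) \geqslant \frac{n}{2} \Big( \frac{H(\ell)}{48K} - \eta H(k) \Big).
\end{equation}

\textbf{Merging the blocks.} \hspace*{.15cm}
For $J \subset [n]$, let
$$ Z_J = \sum_{j \in J} U_j V_j^\top, \qquad X_J = \frac{1}{\sqrt{n}} \, x \Big( \sum_{j \in J} V_j \Big)^\top .$$
Each $Z_J$ is a partial isometry of rank at most $k$ with $N(Z_J) \leqslant \eta H(k)$, and disjoint sets give mutually orthogonal partial isometries. Since $\| \sum_{j \in J} V_j \| = |J|^{1/2}$, we have $\|X_J\| \leqslant 1$. We also have $X_J Z_J^\top Z_J = X_J$, and $Z_{J'}^\top X_J = 0$ for all $J,J'$. Lemma~\ref{lem:tilt} therefore applies to any $L$ disjoint subsets of $[n]$.

For $0 \leqslant i \leqslant d$, partition $[n]$ into consecutive intervals of length $L^i$, and let $s_i$ be the sum of $N(X_J)$ over these intervals. Write $\delta = 24 K \, 2^L \sqrt{\eta} \, H(k)$. Applying Lemma~\ref{lem:tilt} within each interval of length $L^{i+1}$ gives
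$$ s_i \leqslant 3K s_{i+1} + L^{d-i-1} \delta \qquad \mbox{for } 0 \leqslant i < d. $$
The matrix $X_{[n]}$ has rank at most $\ell$, so that $s_d \leqslant H(\ell)$. Since $3K/L \leqslant 1/2$, we obtain
\begin{equation}
\label{eq:upper}
s_0 \leqslant (3K)^d H(\ell) + 2 L^{d-1} \delta.
\end{equation}

\textbf{Comparison.} \hspace*{.15cm}
Our choice of $L$ and $d$ gives $\sqrt{n} \geqslant 2^d (3K)^d \geqslant 192 K (3K)^d$. Thus \eq{lower} implies
$$ s_0 \geqslant 2 (3K)^d H(\ell) - \frac{\sqrt{n}}{2} \, \eta H(k). $$
We combine this with \eq{upper}, and then use $48K/L \leqslant 4/3$, $\eta \leqslant \sqrt{\eta}$ and \eq{sub}:
\begin{align*}
H(\ell) \leqslant (3K)^d H(\ell) & \leqslant \Big( \frac{\sqrt{n}}{2} \, \eta + \frac{48K}{L} \, n \, 2^L \sqrt{\eta} \Big) H(k) \\
& \leqslant 2n \, 2^L \sqrt{\eta} \, H(k) \ \leqslant \ (4n)^2 \, 2^L \sqrt{\eta} \, H(\ell).
\end{align*}
This proves \eq{explicit}.

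\subsection{Proof of Proposition~\ref{prop:cost}}

Note that the threshold $k_0 = \exp(C \log^2(2K))$ is at most $e^{CK^2}$.

(i) Let $N$ be a lift with defect $K$, and let $|A|=|B|=k$. If $k \geqslant k_0$, we apply Proposition~\ref{prop:main} to the canonical basis vectors indexed by $B$. Since $F$ is nondecreasing, this gives $F(B) \geqslant e^{-CK^2} H(k) \geqslant e^{-CK^2} F(A)$. If $k<k_0$, subadditivity and monotonicity give $F(A) \leqslant k M_1(F) F(B)$. Hence $M(F) \leqslant e^{CK^2} M_1(F)$, which is the lower bound.

For the upper bound, let $M = M(F)$ and $\bar{F}(k) = \max_{|A|=k} F(A)$. By subadditivity and monotonicity, $\bar{F}(j) \leqslant (1+j/k) \bar{F}(k)$ for all $j,k \in [p]$. Define $h(0)=0$ and $h(j) = \min_{k \in [p]} (1+j/k) \bar{F}(k)$ for $j \in [p]$. Then $h$ is concave and nondecreasing, with $\bar{F} \leqslant h \leqslant 2 \bar{F}$. The norm $N_h(W) = \sum_k [h(k) - h(k-1)] \sigma_k$ has unit defect, and by \eq{omega},
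$$\Omega(w) \leqslant N_h(\Diag(w)) \leqslant 2M \Omega(w).$$
Thus $N(W) = \max \{ \Omega(\diag (W)), N_h(W)/(2M) \}$ is a lift of $F$. The diagonal part of $W$ is the average of $DWD$ over diagonal sign matrices $D$, so that $\Omega(\diag (W)) \leqslant N_h(W)$. Hence $N \leqslant N_h \leqslant 2M N$, and $K(N) \leqslant 2M$.

(ii) Let $T = \sum_{i \leqslant k} u_i v_i^\top$ be a partial isometry of rank $k \geqslant 1$. Any partial sum $\sum_{i \in B} u_i v_i^\top$ is the average of two partial isometries with the same support as $T$, and so has norm at most $N(T)$. If $k \geqslant k_0$, Proposition~\ref{prop:main} gives $H(k) \leqslant e^{CK^2} N(T)$. If $k<k_0$, then $H(k) \leqslant k H(1) \leqslant k \mu N(T)$. In both cases $N(T) \leqslant H(k) \leqslant \mu e^{CK^2} N(T)$. We conclude with $\hN(W) = \sum_k (\sigma_k - \sigma_{k+1}) N(T_k)$ and $N \leqslant \hN \leqslant KN$.

\section{Examples}

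\subsection{Proof of Proposition~\ref{prop:weighted}}

After rescaling, the singular values of $\Gamma$ lie in $[2^{-L},1]$. Let $N(W) = \|\Gamma W\|_{\rm tr}$ and $Y = \Gamma W$. For $j \in \mathbb{Z}$, let $\Pi_j$ be the projection on the right singular vectors of $W$ with singular values in $(2^{j-1},2^j]$. The matrix $W_{>t} \Pi_j$ vanishes for $t \geqslant 2^j$, and is always of the form $W \Pi_j R$ with $\|R\| \leqslant 2^{1-j}$. Hence
$$ \hN(W) \leqslant \sum_j \int_0^{2^j} N(W_{>t} \Pi_j) \, dt \leqslant 2 \sum_j \|Y \Pi_j\|_{\rm tr}. $$

For $b \in \mathbb{Z}$, let $J_b = \{bL+1,\dots,(b+1)L\}$ and $Y_b = Y \sum_{j \in J_b} \Pi_j$. Choose $S_j$ with $\|S_j\| \leqslant 1$ and $\langle S_j, Y\Pi_j\rangle = \|Y \Pi_j\|_{\rm tr}$. The matrix $S = \sum_{j \in J_b} S_j \Pi_j$ satisfies $SS^\top = \sum_{j \in J_b} S_j \Pi_j S_j^\top \preccurlyeq L I$, so that
$$ \sum_{j \in J_b} \|Y \Pi_j\|_{\rm tr} = \langle S,Y_b\rangle \leqslant \sqrt{L} \, \|Y_b\|_{\rm tr}. $$

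Let $\nu(t)$ be the number of singular values of $Y$ larger than $t$. The matrix $Y_b$ has at most $\nu(t)$ singular values larger than $t$. Each of its nonzero singular values $\sigma$ lies in $(2^{(b-1)L}, 2^{(b+1)L}]$, and so satisfies $\sigma \leqslant 2 (\sigma - 2^{(b-2)L})$. Therefore
$$ \|Y_b\|_{\rm tr} \leqslant 2 \int_{2^{(b-2)L}}^{2^{(b+1)L}} \nu(t) \, dt .$$
Almost every $t>0$ belongs to exactly three of these intervals, so that $\sum_b \|Y_b\|_{\rm tr} \leqslant 6 \|Y\|_{\rm tr}$. Together, these bounds give $\hN(W) \leqslant 12 \sqrt{L} \, N(W)$.

\subsection{Proof of Proposition~\ref{prop:groups}}

(i) Let $\rho(W)$ be the vector of $\ell_2$-norms of the rows of $W$ in the support-based case, and $\rho(W) = \diag(W)$ in the semidefinite case. Since $\|w\|_\infty \leqslant \Omega(w) \leqslant \|w\|_1$, and $\Omega$ is nondecreasing in each $|w_i|$, the function $N(W) = \max\{ \Omega(\rho(W)), \|W\| \}$ is a lift of the required kind. Componentwise, $\rho(W_{>t}) \leqslant 1$ and $t \rho(W_{>t}) \leqslant \rho(W)$. Hence $N(W_{>t}) \leqslant \min\{p, N(W)/t\}$. Moreover, $W_{>t}=0$ for $t \geqslant N(W)$. Integrating over $t$ gives $\hN(W) \leqslant (1+\log p) N(W)$.

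(ii) Let $N$ be a lift of either kind, with defect $K$. Let $A_1,\dots,A_L$, $B_1,\dots,B_L$ be disjoint sets of equal size, with $A = \bigcup_j A_j$ and $B = \bigcup_j B_j$. We show that, for any $F$,
\begin{equation}
\label{eq:groups}
\sum_{j=1}^L F(A_j) \leqslant 12 K \, [ F(A) + 2^{L+1} F(B) ].
\end{equation}
Write $D_J$ for the projection on the coordinates in $J$. Let $X_j$ map the basis vectors of $B_j$ bijectively to those of $A_j$, and the other basis vectors to zero.

\emph{Support-based lifts.} The matrix $\sum_j X_j$ acts on $\rb^{A \cup B}$ with operator norm one, and is thus a convex combination of orthogonal transformations of this space. Each of these has the same support as $D_{A \cup B}$, so that $N(\sum_j X_j) \leqslant F(A) + F(B)$. The matrices $Z_j = \sqrt{1-4^{-j}} \, D_{B_j} + 2^{-j} X_j$ are mutually orthogonal partial isometries. By Lemma~\ref{lem:scales},
\begin{align*}
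\sum_j N(X_j) & \leqslant \sum_j 2^j N(Z_j) + 2^{L+1} F(B) \\
& \leqslant 3K [ F(A) + (2^L+1) F(B) ] + 2^{L+1} F(B) \leqslant 6K [F(A) + 2^{L+1} F(B)].
\end{align*}
The same bound holds for the transposes. Since $X_j + X_j^\top$ is a partial isometry with the same support as $D_{A_j \cup B_j}$, we have $N(X_j) + N(X_j^\top) \geqslant F(A_j \cup B_j) \geqslant F(A_j)$. This gives \eq{groups}.

\emph{Semidefinite lifts.} Lemma~\ref{lem:scales} remains valid for projections, since $N(Z_j) \leqslant N(Y_j)$ in its proof by monotonicity. Let $R_j = \sqrt{2^j-1} \, D_{B_j} + X_j$. The matrices $P_j = 2^{-j} R_j R_j^\top$ are mutually orthogonal projections. From $(X+Y)(X+Y)^\top \preccurlyeq 2XX^\top + 2YY^\top$, we get
$$ 2^j P_j \preccurlyeq 2 D_{A_j} + 2^{j+1} D_{B_j}, \qquad D_{A_j} \preccurlyeq 2^{j+1} P_j + 2^{j+1} D_{B_j}. $$
Hence
\begin{align*}
\sum_j F(A_j) & \leqslant 2 \sum_j 2^j N(P_j) + 2^{L+2} F(B) \\
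& \leqslant 6K [ 2F(A) + 2^{L+1} F(B) ] + 2^{L+2} F(B),
\end{align*}
which again gives \eq{groups}.

Now let $F$ count groups, and set $L = \lfloor \frac12 \log_2 g \rfloor$ and $k = 2^{L+1}$. Since $g \geqslant 16$, we have $kL \leqslant g$ and $k < g$. Take all the sets $B_j$, of size $k$, within the first group. Fix $k$ other groups, and let $A_j$ consist of the $j$-th element of each of them. Then $F(B)=1$ and $F(A_j) = F(A) = k$, so that \eq{groups} reads $Lk \leqslant 24Kk$.

\end{document}
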